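# SHARP MEMORY–SAMPLE EXPONENTS FOR ONE-PASS AUDITING OF WORST-CASE FAIRNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The supIPM with ReLU discriminators measures the unfairness of a $d$-dimensional representation at the worst value of a continuous sensitive attribute. It can be estimated at the rate $(\log n/n)^{2/5}$ in every fixed dimension, and it has been proposed as a penalty for mini-batch training. We show that a streaming algorithm needs a large memory to attain this rate. Fix $d\ge2$, and assume a scalar attribute whose density is bounded above and below and a joint density with two integrably bounded derivatives in the attribute. Up to factors $\varepsilon^{-o(1)}$ in both resources, we determine how many examples a one-pass algorithm with $m$ bits needs to tell exact fairness from a violation of size $\varepsilon$. The answer is $\varepsilon^{-5/2}+\varepsilon^{-3}/m$ for $d\le4$, and
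$$\varepsilon^{-5/2}+\varepsilon^{-\frac{5d+1}{d+3}}\,m^{-1}+\varepsilon^{-\frac{d+2}{2}}\,m^{-\frac{d^2-d+4}{4d}}$$
for $d\ge5$. In particular, for $d\ge13$ the statistical rate costs $n^{1-28/(5d+15)+o(1)}$ bits, and $n^{o(1)}$ bits give only the rate $n^{-2/(d+2)+o(1)}$.

## 1 INTRODUCTION

A representation that will serve many downstream tasks should be fair at every value of the sensitive attribute. Anonymous (2027) formalizes this requirement through the supremum integral probability metric (supIPM), using the ReLU discriminators of Park et al. (2026). Two results in that paper support the choice. Its Theorem 1 gives the estimation rate $(\log n/n)^{2/5}$, whose exponent does not depend on the dimension. Its Proposition 7 shows that mini-batch gradients are unbiased once the sensitive value and the discriminator are fixed.

These results use different resources. The first maximizes over sensitive values and discriminators with the whole sample at hand. The second needs only a batch, but takes the maximizer as given. It remains open whether an algorithm that holds a batch and a few discriminators can find a violation of the size that the first result resolves.

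This paper answers the question for algorithms that read the data as a stream. We hide a violation in a thin slab of representations and a narrow window of sensitive values, and prove a lower bound on the cost of detecting it. A matching algorithm shows that no other violation is harder to detect.

**Contributions.** All results are for fixed $d\ge2$, under the assumptions of Section 2.1.

- We determine the exponents of the one-pass memory–sample trade-off for every memory size. The memory exponent at the statistical rate changes form at $d=4$ and at $d=13$.
- We prove the lower bound in a regime where the algorithm can store enough examples to test many alternatives at once. The Radon transform limits how many.
- For $d\ge13$, we show that the memory lower bound at the statistical rate survives $n^{o(1)}$ passes in a fixed order.

## 2 PRELIMINARIES

### 2.1 supIPM with ReLU discriminators

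Let $\mathbf Z$ take values in the unit ball $\mathbb B^d$ and $S$ in $[0,1]$. With $v_{\theta,\mu}(\mathbf z)=(\theta^\top\mathbf z+\mu)_+$, put
$$\mathrm{supIPM}:=\sup_{s\in[0,1]}\ \sup_{\theta\in\mathbb S^{d-1},\,|\mu|\le1}\big|\mathbb E[v_{\theta,\mu}(\mathbf Z)\mid S=s]-\mathbb E\,v_{\theta,\mu}(\mathbf Z)\big|.$$
Let $\mathcal P$ consist of the laws with a density $p(\mathbf z,s)$ with respect to some $\nu\otimes\mathrm{Leb}$ that is $C^2$ in $s$ and satisfies
$$\tfrac12\le p_S\le2,\qquad\int\sup_s|\partial_s^jp(\mathbf z,s)|\,d\nu(\mathbf z)\le1\quad(j=1,2).$$
These are Assumptions 1 and 2 of Anonymous (2027), imposed on $(\mathbf Z,S)$ with fixed constants. No regularity in $\mathbf z$ is assumed.

### 2.2 Detection with bounded memory

The closest earlier work concerns detecting one of $\Lambda$ alternatives whose likelihood ratios lie in $[1-a,1+a]$. Building on Shamir (2014) and Braverman et al. (2016), Dagan & Shamir (2018) show that testing the alternatives $m$ at a time is nearly optimal. For pairwise uncorrelated alternatives, their theorem requires $a$ to be roughly below $\Lambda^{-3}$. Our term $\varepsilon^{-3}/m$ is of this familiar type, and the term $\varepsilon^{-5/2}$ is classical.

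A second line of work starts with Raz (2016). For noisy parity, Garg et al. (2021) prove a memory bound proportional to $1/a$, recently improved to the optimal $1/a^2$ (arXiv:2612.49123; arXiv:2612.50783). The two new terms of our trade-off arise *above* $1/a^2$ bits, where the answer depends on how the supports of the alternatives overlap.

For ridge discriminators, Li et al. (2023) show that a sketch answering all hinge-loss queries on a worst-case dataset takes $\tilde\Theta(\varepsilon^{-2d/(d+3)})$ bits. The preprint arXiv:2612.42591 proves memory bounds nearly quadratic in $d$ for max-sliced Wasserstein testing in high dimension. We ask for a single decision from independent examples, with $d$ fixed and $\varepsilon\to0$.

## 3 AUDITING supIPM FROM A STREAM

### 3.1 Auditors

A one-pass algorithm with $m\ge1$ bits reads $n$ independent examples and updates a state
$$W_t=\Phi_t(W_{t-1},\mathbf Z_t,S_t,U)\in\{0,1\}^m.$$
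Here $W_0$ is fixed, $U$ is an independent random seed, and the maps $\Phi_t$ are arbitrary measurable maps. The output is a function of $(W_n,U)$. A finite-precision method fed with fresh mini-batches has this form, with $m$ counting its batch, discriminators and other parameters.

An *$\varepsilon$-auditor* accepts every law in $\mathcal P$ with $\mathbf Z\perp S$ and rejects every law in $\mathcal P$ with $\mathrm{supIPM}\ge\varepsilon$, each with probability at least $2/3$. Any estimator with error below $\varepsilon/2$ at this confidence gives an auditor.

### 3.2 A violation that is hard to find

Under $\mathbb P_0$, let $\mathbf Z$ and $S$ be independent and uniform. Fix a nonzero $\Psi\in C_c^\infty(0,1)$ whose derivative $\psi:=\Psi^{(d)}$ satisfies $|\psi|\le1$. Take integers $N,K$ and an amplitude $a\le1/2$.

An index $i=(\theta,l,j)$ consists of a direction $\theta$ from a maximal $(1/N)$-separated subset of $\mathbb S^{d-1}$, an integer offset $0\le l<\lfloor N/2\rfloor$, and a window $j\in[K]$. There are $\Lambda\asymp KN^d$ indices. Define
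$$\frac{d\mathbb P_i}{d\mathbb P_0}:=1+a\varphi_i\xi,\qquad\varphi_i:=\psi(N\theta^\top\mathbf z-l)\,\mathbf 1\{\lceil Ks\rceil=j\},\qquad\xi:=\sin^3(2\pi Ks).\tag{1}$$

The following heuristic explains the choice of $N$. A violation $\varepsilon$ needs $a\asymp N^2\varepsilon$, and smoothness then allows $K\asymp(N\varepsilon)^{-1/2}$. One counter tests one alternative in $NK/a^2$ steps, so $m$ counters test them all in $\varepsilon^{-3}N^{d-4}/m$ steps.

For $d\ge5$ this cost grows with $N$, until storing examples becomes cheaper than counting. In one window, $k^d$ neighboring slabs lie in a slab of thickness about $k/N$, and $k/a^2$ examples from it decide all of them. With $k=\min\{m^{1/d},N\}$, the two memory costs agree at
$$N_*:=\max\big\{\varepsilon^{-2/(d+3)},\ \varepsilon^{-1/2}m^{-(d-1)/(4d)}\big\}.\tag{2}$$

### 3.3 A matching auditor

Our auditor recursively divides the discriminator parameters into simplices. On a small simplex, a ReLU differs from its interpolant at the vertices by a function that is small and rarely nonzero. Such a residual can be tested with fewer examples and a wider window. The auditor tests residuals with counters down to scale $1/N_*$, and finishes with stored examples. Appendix A.4 gives the details.

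## 4 THEORETICAL ANALYSIS

Define
$$n_d(\varepsilon,m):=\varepsilon^{-5/2}+\begin{cases}\varepsilon^{-3}m^{-1},&d\le4,\\[2pt]\varepsilon^{-\frac{5d+1}{d+3}}m^{-1}+\varepsilon^{-\frac{d+2}2}m^{-\frac{d^2-d+4}{4d}},&d\ge5.\end{cases}$$
Equivalently, $n_d(\varepsilon,m)\asymp\varepsilon^{-5/2}+\varepsilon^{-3}N_*^{(d-4)_+}/m$.

**Theorem 1 (One-pass memory–sample trade-off).** *Fix $d\ge2$.*

*(i) There is $C=C(d)$ such that, for all sufficiently small $\varepsilon$ and all $m\ge1$, every one-pass $\varepsilon$-auditor with $m$ bits reads at least $n_d(\varepsilon,m)/\log^C(1/\varepsilon)$ examples.*

*(ii) Fix $\kappa>0$. For all sufficiently small $\varepsilon$ and all $m\ge1$, some one-pass $\varepsilon$-auditor uses at most $\varepsilon^{-\kappa}m$ bits and $\varepsilon^{-\kappa}n_d(\varepsilon,m)$ examples. With probability at least $2/3$, it also accepts every law in $\mathcal P$ with $\mathrm{supIPM}\le c\varepsilon$, where $c=c(d,\kappa)>0$.*

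**Corollary 2.** *For one-pass auditors, accuracy $\varepsilon=n^{-2/5+o(1)}$ is attainable with $n^{e_d+o(1)}$ bits and requires $n^{e_d-o(1)}$ bits, where*
$$e_d=\begin{cases}1/5,&2\le d\le4,\\[2pt]\dfrac{4d(d-3)}{5(d^2-d+4)},&4\le d\le13,\\[8pt]1-\dfrac{28}{5(d+3)},&d\ge13.\end{cases}$$
*With $n^{o(1)}$ bits, the best accuracy is $n^{-2/\max\{6,\,d+2\}+o(1)}$.*

The tabular experiments of Anonymous (2027) use $d=50$. There $e_d>0.89$, and the small-memory rate is $n^{-1/26}$. These are asymptotic exponents, and the hidden factors depend on $d$.

**Theorem 3 (Several passes).** *Fix $d\ge5$. For all sufficiently small $\varepsilon$, an $\varepsilon$-auditor with $m$ bits that makes $q$ passes over $n$ examples, always in the same order, satisfies*
$$qmn\ge\varepsilon^{-\frac{5d+1}{d+3}}/\log^{C}(1/\varepsilon),\qquad C=C(d).$$

For $d\ge13$, the statistical rate therefore requires $n^{e_d-o(1)}/q$ bits.

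**Remark 1 (Learning).** Theorem 1(i) also holds for a learner that must select, with probability $3/4$, the exactly fair one of two encoders when the other has $\mathrm{supIPM}\ge\varepsilon$. Let the encoders return $\mathbf Z$ and an independent uniform $\mathbf Z'$. Under $\mathbb P_0$, the learner selects one of them, say $\mathbf Z$, with probability at least $1/2$. Below the stated sample size, Appendix A.3 gives a $\mathbb P_i$ that changes this probability by at most $1/5$; the extra coordinate does not affect that proof. The learner then errs with probability at least $3/10$.

## 5 CONCLUSION

The dimension-free exponent of supIPM depends on retaining much of the sample, and Theorem 1 gives the exponent for every smaller memory in one pass. The upper bound detects violations up to a constant factor and does not estimate supIPM additively. The lower bounds do not cover random access to a stored training set, which the implementation of Anonymous (2027) uses. The full trade-off for several passes remains open.

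## REFERENCES

Anonymous. Worst-case control of fairness for continuous sensitive attributes. Submitted to ICLR, 2027.

arXiv:2612.42591. Memory-sample tradeoffs in high-dimensional statistics.

arXiv:2612.49123. An optimal memory lower bound for learning parity with noise.

arXiv:2612.50783. Sample–memory tradeoffs for one-pass learning with noisy labels.

M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

E. Candès. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.*, 1999.

K. Clarkson. New applications of random sampling in computational geometry. *Discrete Comput. Geom.*, 1987.

Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.*, 2009.

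D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

S. Garg, P. Kothari, P. Liu, R. Raz. Memory-sample lower bounds for learning parity with noise. *RANDOM*, 2021.

D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

Y. Li, H. Lin, D. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. *SODA*, 2023.

J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 1996.

J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

D. Oberlin, E. Stein. Mapping properties of the Radon transform. *Indiana Univ. Math. J.*, 1982.

Y. Park, K. Kim, I. Kong, Y. Kim. ReLU integral probability metric and its applications. *Neural Networks*, 2026.

R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.

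O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

# APPENDIX

## A PROOFS OF THE MAIN RESULTS

### A.1 Notation and auxiliary inequalities

The symbols $C$, $c$ and $\lesssim$ involve constants depending only on $d$. Outside Appendix A.4, $\mathbb E$ and $\mathbb P$ refer to examples drawn from $\mathbb P_0$, and the subscript $t-1$ denotes conditioning on the first $t-1$ examples.

Write $\zeta=(\mathbf Z,\lceil KS\rceil)$. The variable $\xi$ in (1) is independent of $\zeta$, has mean zero, and is bounded by $1$. For $i=(\theta,l,j)$, the function $\varphi_i(\zeta)$ vanishes outside
$$T_i:=\{l\le N\theta^\top\mathbf z\le l+1\}\times\{j\}.$$

Let $Y_t$ be martingale differences with $\sum_t\mathbb E_{t-1}Y_t^2\le V$ and $|Y_t|\le\beta$. For $x>0$,
$$\mathbb P\Big(\sum_tY_t>\sqrt{2Vx}+\beta x\Big)\le e^{-x},\tag{3}$$
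$$\mathbb P\Big(\sum_tY_t>\sqrt{2Vx},\ \sum_tY_t^2\le V\Big)\le e^{-x}.\tag{4}$$
Inequality (3) is due to Freedman (1975). Inequality (4) follows by Chernoff's method from $e^{y-y^2/6}\le1+y+y^2/3$ (Delyon, 2009).

Let $\mathcal Rf(\theta,t)$ be the integral of $f$ over $\{\theta^\top\mathbf z=t\}$. Oberlin & Stein (1982) prove that, for $d\ge2$,
$$\|\mathcal Rf\|_{L^{d+1}(\mathbb S^{d-1}\times\mathbb R)}\lesssim\|f\|_{L^{(d+1)/d}(\mathbb R^d)}.\tag{5}$$

### A.2 Auxiliary lemmas

The functions in (1) are ridgelets at a single scale (Candès, 1999). The first lemma collects their properties.

**Lemma 4 (Geometry of the alternatives).** *Let $N\ge N_0(d)$. There are $p\asymp1/(NK)$ and $\Delta\asymp N^{d-1}$ such that the following hold.*

*(i) $\mathbb P_i$ has $\mathrm{supIPM}\gtrsim a/N^2$, and $\mathbb P_i\in\mathcal P$ if $aK^2\le cN$.*

*(ii) $\mathbb E(\sum_ic_i\varphi_i)^2\le p\sum_ic_i^2$ for all real $c_i$.*

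*(iii) For nonempty $A\subseteq[\Lambda]$, let $\pi_A:=|A|^{-1}\sum_{i\in A}\mathbf 1_{T_i}$. Then $\pi_A\le\Delta/|A|$, and for $k\ge1$,*
$$\mathbb E\big[\pi_A\min\{1,k\pi_A\}^d\big]\le\frac{p\,\Gamma(k)}{|A|},\qquad\Gamma(k):=\min\{k^d,k\Delta\}.$$

*Proof.* (i) Put $f(\mathbf z)=\psi(N\theta^\top\mathbf z-l)$. The density of $\theta^\top\mathbf Z$ is bounded above and below on $[0,1/2]$. Hence $\mathbb E|f|\lesssim1/N$ and, for large $N$, $\operatorname{Var}f\asymp1/N$.

The density (1) is $C^2$ in $s$, because $\sin^3$ and its first two derivatives vanish at the window boundaries. Its derivative envelopes have integrals $\lesssim aK^2/N$, and $|p_S-1|\le1/2$. This gives membership in $\mathcal P$.

The marginal of $\mathbf Z$ remains uniform. At a point of window $j$ with $\xi=1$, the signed disparity of $v$ is $a\operatorname{Cov}(v,f)/(1+a\mathbb Ef)$. Since
$$f(\mathbf z)=\int_0^{1/2}N^2\psi''(Nt-l)(\theta^\top\mathbf z-t)_+\,dt,$$
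we have $\operatorname{Var}f\lesssim N\sup_{|\mu|\le1}|\operatorname{Cov}(v_{\theta,\mu},f)|$. This proves (i).

(ii) The windows are disjoint and have probability $1/K$, so it suffices to treat one. Let $f_\theta(t)=\sum_lc_{\theta,l}\psi(Nt-l)$. Let $H(\mathbf z)$ be the average of $\cos(\mathbf x^\top\mathbf z)$ over $\mathbf x\in\mathbb B^d$, so that $H\ge\cos1$ on $\mathbb B^d$. The Fourier transform of $H(\mathbf z)\sum_\theta f_\theta(\theta^\top\mathbf z)$ at $\mathbf x$ is a constant multiple of
$$\sum_\theta\int\hat f_\theta(\rho)\,\mathbf 1\{\|\mathbf x-\rho\theta\|\le1\}\,d\rho.$$
Put $\omega(\rho)=1+(N/|\rho|)^{2d}$. For each $\rho$, the number of contributing directions is $\lesssim1+(N/|\rho|)^{d-1}\lesssim\omega(\rho)$. The contributing $\rho$ have total length at most $4$. Cauchy–Schwarz with weight $\omega$, followed by Plancherel's theorem, gives
$$\int_{\mathbb B^d}\Big(\sum_\theta f_\theta(\theta^\top\mathbf z)\Big)^2d\mathbf z\lesssim\sum_\theta\int\omega|\hat f_\theta|^2\lesssim\frac1N\sum_{\theta,l}c_{\theta,l}^2.$$
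For the last step, $(N/|\rho|)^d|\hat f_\theta|$ is the modulus of the Fourier transform of $\sum_lc_{\theta,l}\Psi(Nt-l)$, and the translates have disjoint supports.

(iii) A point lies in at most two slabs per direction, so $\pi_A\le\Delta/|A|$. Together with $\mathbb E\pi_A\le p$, this gives the bound with $k\Delta$.

Next let $A_j$ be the part of $A$ in window $j$, and let $n_j(\mathbf z)$ count its slabs containing $\mathbf z\in\mathbb B^d$. Associate with the slab $(\theta,l)$ the set
$$\{\theta':\|\theta'-\theta\|<1/(2N)\}\times[(l-1)/N,(l+2)/N].$$
These sets have bounded overlap, and their union $O$ has measure $\lesssim|A_j|N^{-d}$. If $\mathbf z$ lies in a slab, then $(\theta',\theta'^\top\mathbf z)$ lies in the associated set for every $\theta'$ in the cap. Hence, for $f\ge0$, Hölder's inequality and (5) give
$$\int n_jf\lesssim N^{d-1}\int_O\mathcal Rf\lesssim N^{d-1}(|A_j|N^{-d})^{\frac d{d+1}}\|f\|_{(d+1)/d}.$$
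By duality, $\int n_j^{d+1}\lesssim|A_j|^d/N$. Averaging over windows gives $\mathbb E\pi_A^{d+1}\le p/|A|$, which is the bound with $k^d$. □

From now on, $\chi^2:=a^2p$, and $L\ge\log(2n\Lambda)$ is an integer exceeding a large constant that depends on $d$. The next lemma limits the number of alternatives about which $m$ bits can be informative.

**Lemma 5 (Information retained from one interval).** *Let $I\subseteq[n]$ be an interval of $\tau$ steps, and let $w_t(i)\in[-2,2]$ depend on the first $t-1$ examples. Put*
$$e_t(i):=a\,w_t(i)\varphi_i(\zeta_t)\xi_t,\qquad M(i):=\sum_{t\in I}e_t(i).$$
*Let $W$ be any function of the $n$ examples with at most $2^m$ values, $m\ge1$. Let $\bar g_r$ be the mean of the $r$ largest values of $|\mathbb E[M(i)\mid W]|$, where $1\le r\le\Lambda$. For every power of two $k\le e^L$,*
$$\mathbb E(\bar g_r-y)_+\le e^{-5L},\qquad y:=CL^3\left(\sqrt{\frac{\tau\chi^2(m+\Gamma(k))}r}+a\sqrt{\frac mk}+a\right).\tag{6}$$
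*If $k=1$ or $k\Delta\le r$, then $\Gamma(k)$ and the last summand $a$ may be omitted.*

*Proof.* Each value of $W$ determines a set $A$ of $r$ indices, with signs, that attains $\bar g_r$. We absorb the signs into $e_t(i)$, so an index has $2\Lambda\le e^L$ possible signed values. We show that, with probability at least $1-e^{-7L}$, all of these at most $2^m$ signed sets satisfy
$$M(A):=\frac1r\sum_{i\in A}M(i)\le y.$$
This implies (6), since $\bar g_r=\mathbb E[M(A(W))\mid W]$ and $|M(i)|\le2n$.

*Step 1: decomposition by overlap.* Draw $i_1,\dots,i_k$ independently and uniformly from $A$, and write $\mathbb E'$ for the expectation over these draws. Let $k=2^J$, and let $c_j(\zeta)$ count the $l\le2^j$ with $\zeta\in T_{i_l}$. Define
$$f_t:=\mathbf 1\{c_J(\zeta_t)\le L\}\,\frac1k\sum_{l\le k}e_t(i_l),$$
$$h_{j,t}:=\mathbf 1\{c_j(\zeta_t)\le L<c_{j+1}(\zeta_t)\}\,2^{-j}\sum_{l\le2^j}e_t(i_l)\qquad(0\le j<J).$$
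The indicators sum to one, and each is symmetric in the draws averaged next to it. Therefore
$$M(A)=\mathbb E'M(i_1)=\sum_tY_t+\sum_{j<J}\mathbb E'\sum_th_{j,t},\qquad Y_t:=\mathbb E'f_t.\tag{7}$$
For fixed draws, $f_t$ and $h_{j,t}$ are martingale differences, because $\xi_t$ is centered and independent of $\zeta_t$.

*Step 2: the terms $h_{j,t}$.* For fixed draws put $\omega_j:=\mathbb E[2^{-j}c_j\mathbf 1\{c_{j+1}>L\}]$. Then
$$|h_{j,t}|\le2aL2^{-j},\qquad\mathbb E_{t-1}h_{j,t}^2\le4a^2L2^{-j}\omega_j.$$
These variables depend on only $2^{j+1}$ draws, which have at most $e^{2^{j+1}L}$ values. Apply (3) with $x=10\cdot2^jL$. Outside an event of probability $2e^{-8L}$, for all $j$ and all draws,
$$\sum_th_{j,t}\lesssim aL\sqrt{\tau\omega_j}+aL^2.$$
Since $L\ge d$, Lemma 4(iii) gives
$$\mathbb E'\omega_j=\mathbb E\big[\pi_A\Pr\{\mathrm{Bin}(2^{j+1}-1,\pi_A)\ge L\}\big]\le\mathbb E\big[\pi_A\min\{1,k\pi_A\}^d\big]\le\frac{p\Gamma(k)}r.$$
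By Jensen's inequality and $J\lesssim L$, the last sum in (7) is $\lesssim L^2\sqrt{\tau\chi^2\Gamma(k)/r}+aL^3$, simultaneously for all $A$.

*Step 3: the quadratic variation of $Y$.* We have
$$Y_t=\Pr\{\mathrm{Bin}(k-1,\pi_A(\zeta_t))<L\}\cdot\frac1r\sum_{i\in A}e_t(i).\tag{8}$$
By Lemma 4(ii), $\sum_t\mathbb E_{t-1}Y_t^2\le\sigma^2:=4\tau\chi^2/r$. Also $|f_t|\le\beta:=2aL/k$. We bound $\sum_tY_t^2$ for all $A$ at once by Maurey's sampling method, as in proofs of restricted isometry (Rudelson & Vershynin, 2008).

Take $\lambda=2^{-u}\beta$ for an integer $0\le u\le\lceil\log_2n\rceil$, and put $\varrho=\lceil64L\beta^2/\lambda^2\rceil$. For a list of $\varrho$ tuples $(i_1,\dots,i_k)$, let $\tilde Y_t$ be the average of the corresponding $f_t$. There are at most $e^{k\varrho L}$ lists. For adapted events $E_t$, the process $\exp\sum_t(\mathbf 1_{E_t}-2\mathbb P_{t-1}(E_t))$ is a supermartingale. Thus, outside an event of probability $2Le^{-8L}$, every $\lambda$ and every list satisfy
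$$\#\{t:|\tilde Y_t|>\lambda/2\}\le2\sum_t\mathbb P_{t-1}(|\tilde Y_t|>\lambda/2)+9k\varrho L.\tag{9}$$

Fix such data and any $A$, and draw the list at random from $A$. For any value of the $t$-th example, Hoeffding's inequality bounds the probability of $|\tilde Y_t-Y_t|>\lambda/4$ by $2e^{-2L}\le1/(4n)$. So some list satisfies
$$\sum_t\Big(\mathbf 1\{|\tilde Y_t-Y_t|>\lambda/4\}+\mathbb P_{t-1}(|\tilde Y_t-Y_t|>\lambda/4)\Big)\le\frac12.$$
For this list, (9) and Chebyshev's inequality give
$$\#\{t:|Y_t|>\lambda\}\le32\sigma^2/\lambda^2+1+9k\varrho L\lesssim(\sigma^2+k\beta^2L^2)/\lambda^2.$$
Terms with $|Y_t|\le\beta/n$ contribute at most $\beta^2$ to $\sum_tY_t^2$. Summing over $\lambda$, we obtain
$$\sum_tY_t^2\le V:=C(L\sigma^2+a^2L^5/k)\qquad\text{for every }A.$$

*Step 4: the union bound over $W$.* Apply (4) with $x=m+8L$ to each of the signed sets. Outside a further event of probability $e^{-8L}$,
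$$\sum_tY_t\lesssim\sqrt{VmL}\lesssim L\sqrt m\,\sigma+aL^3\sqrt{m/k}.$$
Together with Step 2, this proves (6).

If $k=1$ or $k\Delta\le r$, then $k\pi_A\le1$. By (8),
$$\Big|M(A)-\sum_tY_t\Big|\le\frac{2an}{k\,L!}\le\frac ak,$$
so Step 2 is not needed. □

**Lemma 6 (One pass).** *Let $k$ be the least power of two with $k\ge\max\{1,L^{10}ma^2\}$. Suppose that $k\le e^L$, $a\le L^{-5}$, and*
$$L^{12}\,n\chi^2\,(m+\Gamma(k))\le\Lambda.\tag{10}$$
*For any one-pass algorithm with $m$ bits, the total variation distance between its output laws under $\mathbb P_i$ and $\mathbb P_0$ is at most $1/5$ on average over $i$.*

*Proof.* We combine truncation, which is standard in memory lower bounds (see Garg et al., 2021), with a dyadic decomposition of Rademacher–Menshov type. By convexity we may fix the seed. If $Y$ depends on the first $u$ examples and $u\le t$, then
$$\mathbb E\big[\mathbb E[Y\mid W_u]\mid W_t\big]=\mathbb E[Y\mid W_t],\tag{11}$$
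because $W_t$ is a function of $W_u$ and later examples.

*Step 1: clipped likelihoods.* Fix $i$. The likelihood ratio of $W_t$ satisfies $R_0=1$ and
$$R_t=\mathbb E[R_{t-1}(1+a\varphi_i(\zeta_t)\xi_t)\mid W_t].$$
Set $\ell_0=1$ and
$$\ell_t:=\min\big\{1.1,\ \mathbb E[\ell_{t-1}(1+a\varphi_i(\zeta_t)\xi_t)\mid W_t]\big\}.$$
Then $0\le\ell_t\le R_t$. Define $e_t(i)$ as in Lemma 5 with $w_t(i)=\ell_{t-1}$, and put
$$G_t:=\mathbb E\Big[\sum_{u\le t}e_u(i)\Bigm|W_t\Big],\qquad o_t:=1+G_t-\ell_t.$$
By (11), $o_t=\max\{G_t-0.1,\ \mathbb E[o_{t-1}\mid W_t]\}$, with $o_0=0$. Since $\mathbb EG_n=0$, the total variation distance is at most
$$\mathbb E(R_n-1)_+\le0.1+\mathbb E(R_n-\ell_n)=0.1+\mathbb Eo_n.\tag{12}$$

*Step 2: charging the clipped mass to intervals.* For a dyadic interval $I\subseteq[n]$, put
$$g_I(i):=\mathbb E\Big[\sum_{t\in I}e_t(i)\Bigm|W_{\max I}\Big].$$
Let $\eta=1/(20L)$ and $\bar o_t:=\sum_{I\subseteq[t]}\mathbb E[(g_I(i)-\eta)_+\mid W_t]$, with the sum over dyadic intervals.

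The set $[t]$ is a disjoint union of at most $2L$ dyadic intervals. Hence (11) gives $G_t-0.1\le\bar o_t$. It also gives $\mathbb E[\bar o_{t-1}\mid W_t]\le\bar o_t$. By induction $o_t\le\bar o_t$, and so
$$\mathbb Eo_n\le\sum_I\mathbb E(g_I(i)-\eta)_+.\tag{13}$$

*Step 3: summation.* If $|I|\chi^2\le L^{-4}$, then (3) with $x=7L$ and Jensen's inequality bound the summand in (13) by $e^{-5L}$.

Otherwise take $r=\lceil L^{10}|I|\chi^2(m+\Gamma(k))\rceil$, which is at most $\Lambda$ by (10). Lemma 5 applies with $y\le3CL^{-2}\le\eta$. Entries outside the $r$ largest are at most $\bar g_r$, so
$$\sum_i(g_I(i)-\eta)_+\le r\eta+2\Lambda(\bar g_r-\eta)_+.$$
There are at most $2n$ dyadic intervals, of total length at most $2Ln$. The average of (13) over $i$ is therefore at most
$$4L^{11}n\chi^2(m+\Gamma(k))/\Lambda+4ne^{-5L}\le0.1.$$
Now apply (12). □

### A.3 Proof of Theorem 1(i)

For $N_0\le N\le\varepsilon^{-1/2}$, take
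$$a=C_0N^2\varepsilon,\qquad K=\lfloor c_0(N\varepsilon)^{-1/2}\rfloor,\tag{14}$$
with $C_0$ large and then $c_0$ small. Whenever $a\le1/2$, Lemma 4(i) shows that every $\mathbb P_i$ lies in $\mathcal P$ and has $\mathrm{supIPM}\ge\varepsilon$. Moreover,
$$\Lambda/\chi^2\asymp K^2N^{d+1}/a^2\asymp\varepsilon^{-3}N^{d-4}.\tag{15}$$
An auditor's output laws under $\mathbb P_0$ and $\mathbb P_i$ are at distance at least $1/3$. Pinsker's inequality thus forces $n\chi^2\gtrsim1$. With $N=N_0$, this gives $n\gtrsim\varepsilon^{-5/2}$.

For the other terms we may assume $n,m\le\varepsilon^{-(d+6)}$, since otherwise the claim already holds. Take $L=\lceil C\log(1/\varepsilon)\rceil$. If $a\le L^{-5}$ and $\Gamma(k)\lesssim m$, then Lemma 6 and (15) give
$$n\gtrsim\varepsilon^{-3}N^{d-4}/(mL^{12}).\tag{16}$$

For $d\le4$, take $N=N_0$. Then $a\le L^{-5}$ and $\Gamma(k)\lesssim k\lesssim m$.

For $d\ge5$, take $N=\lfloor N_*/L^3\rfloor$. Since $N_*\le\varepsilon^{-1/2}$, we have $a\le L^{-5}$ and $k\lesssim1+mN_*^4\varepsilon^2$. There are two cases.

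- If the second entry in (2) is the larger, then $k\lesssim m^{1/d}$, so $\Gamma(k)\le k^d\lesssim m$.
- Otherwise $m\ge N_*^d$ and $N_*^4\varepsilon^2=N_*^{1-d}$, so $\Gamma(k)\le k\Delta\lesssim m$.

Thus (16) holds in every case, which proves (i). □

### A.4 Proof of Theorem 1(ii)

We use random cuttings (Clarkson, 1987). The gain from a residual that is both small and rarely nonzero is familiar from zonotope approximation (Matoušek, 1996).

*Step 1: parameters.* We may assume $m\le\varepsilon^{-(d+6)}$. Fix a small $\delta>0$, and in this proof put
$$b=\lceil\varepsilon^{-\delta}\rceil,\qquad L=\lceil\log^2(1/\varepsilon)\rceil,\qquad B=\lceil C(bL)^d\rceil.$$
Write $x\preceq y$ if $x\le b^{C}y$ for all $\varepsilon<\varepsilon_0(d,\delta)$, with $C$ depending only on $d$.

Let $h$ be the largest integer with $b^{dh}\le m$, and put $M=B^h$. Let $D$ be the least positive integer with
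$$b^{4D+(d-1)\min\{h,D\}}\ge\varepsilon^{-2}.\tag{17}$$
Both $h$ and $D$ are bounded in terms of $d$ and $\delta$. Consequently $m\preceq M\preceq m$, and $B^j\preceq b^{dj}$ for $j\le D$. Minimality of $D$ gives $b^D\preceq N_*$ and $b^D\le b\varepsilon^{-1/2}$.

For $0\le j\le D$, let $\gamma_j$ be the largest power of two with $\gamma_j^2\le b^{j-3}\varepsilon$, and put
$$t_j=\lceil b^{5-3j}\varepsilon^{-2}/\gamma_j\rceil.$$

The algorithm first rounds $\mathbf Z$ toward zero on a grid of mesh $\varepsilon^2$. This changes supIPM by $O(\varepsilon^2)$, and we keep the name $\mathbf Z$. For bounded $f$, let
$$a_f(s):=p_S(s)\,\mathbb E[f(\mathbf Z)\mid S=s],\qquad F_f:=a_{f-\mathbb Ef}.$$
The definition of $\mathcal P$ gives $|a_f''|\le\|f\|_\infty$. For a $C^2$ function $F$ on an interval $I$ with halves $I^\pm$, comparison with the tangent at the midpoint gives
$$\sup_I|F|\le2\max_\pm|\operatorname{avg}_{I^\pm}F|+|I|^2\|F''\|_\infty.\tag{18}$$

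*Step 2: residuals.* For $w\in\mathbb R^{d+1}$, let $v_w(\mathbf z)=(w^\top(\mathbf z,1))_+$. On the ball, $v_w$ is a constant plus a multiple, of size at most $\|w\|_1$, of a ReLU discriminator. Hence
$$\frac{\mathrm{supIPM}}{2(\sqrt d+1)}\le\sup_{\|w\|_1=1}\|F_{v_w}\|_\infty\le2\,\mathrm{supIPM}.\tag{19}$$
Let $Q$ be a simplex with vertices $w_0,\dots,w_d$. Write $\mathrm{Cr}(Q)$ for the set of $\mathbf z$ at which the numbers $w_l^\top(\mathbf z,1)$ include a positive and a negative one. For $w=\sum_l\lambda_lw_l\in Q$, define
$$\rho_{Q,w}:=\sum_l\lambda_lv_{w_l}-v_w.\tag{20}$$
This residual vanishes outside $\mathrm{Cr}(Q)$ and is bounded by $(d+1)\operatorname{diam}_\infty Q$.

*Step 3: a forest of simplices.* The roots are the pairs $(J,Q)$, where $J$ is a dyadic interval of length $2\gamma_D$ and $Q$ is a facet of $\{\|w\|_1=1\}$. Each root carries a complete $B$-ary tree of depth $D$, along which $J$ stays fixed. A node at depth $j$ will satisfy
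$$\operatorname{diam}_\infty Q\le b^{-j},\quad\mathbb P(\mathbf Z\in\mathrm{Cr}(Q))\le b^{-j},\quad\mathbb P(\mathbf Z\in\mathrm{Cr}(Q)\mid S\in J)\le b^{-j}.\tag{21}$$

To split a node at depth $j<D$, read $t_j$ fresh examples. Take the first $b^{j+1}L$ values of $\mathbf Z$, and the first $b^{j+1}L$ values with $S\in J$. Keep those in $\mathrm{Cr}(Q)$. Since $t_j\gamma_j\ge b^{j+5}$, Chernoff bounds show that enough examples arrive and at most $4bL$ are kept, except with probability $e^{-cL}$.

Cut $Q$ by the hyperplanes $\{w:w^\top(\mathbf z,1)=0\}$ of the kept points, and by $O(b)$ coordinate hyperplanes that reduce the diameter to $b^{-j-1}$. An arrangement of $H$ hyperplanes in a $d$-simplex has a triangulation with $O(H^d)$ simplices (Matoušek, 2002, Section 6.5). Choose one by a fixed rule. Its simplices are the children, repeated if necessary so that there are exactly $B$.

No sampled point lies in $\mathrm{Cr}(Q')$ for a child $Q'$. Sets of this form have VC dimension bounded in terms of $d$. By the ε-net theorem (Haussler & Welzl, 1987), a sample of size $P$ misses some such set of probability above $\eta$ with probability at most $CP^Ce^{-c\eta P}$. Taking $\eta=b^{-j-1}$ gives (21) for the children, except with probability $e^{-cL}$.

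Finally, apply (18) on $J$ to $a_f$ with $f=\mathbf 1_{\mathrm{Cr}(Q)}$. Since $|J|^2\le b^{-D}$, we get $a_f\le9b^{-j}$ on $J$. Thus, if $\mathbf Z'$ comes from an independent example, every interval $I\subseteq J$ satisfies
$$\mathbb P\big(S\in I,\ \{\mathbf Z,\mathbf Z'\}\cap\mathrm{Cr}(Q)\ne\emptyset\big)\lesssim|I|\,b^{-j}.\tag{22}$$

*Step 4: the tests.* We test the following functions at a node $(J,Q)$ of depth $j$:

- if $j=0$, the functions $v_w$ at the vertices of $Q$;
- if $j<D$, the residuals $\rho_{Q,w}$ at the vertices of its children;
- if $j=D$, the residuals $\rho_{Q,w}$ at the points of an $\varepsilon^2$-net of $Q$ of polynomial size.

For each such $f$ and each dyadic window $I\subseteq J$ of length $\gamma_j$, use $t_j$ fresh pairs of examples to form
$$\frac1{t_j\gamma_j}\sum\big(f(\mathbf Z)-f(\mathbf Z')\big)\mathbf 1_I(S).$$
Different tests may share the same pairs. The mean of this statistic is $\operatorname{avg}_IF_f$. By (22), or trivially when $j=0$, its variance is $\lesssim\varepsilon^2b^{-5}$. Its summands are $\lesssim b^{2j-5}\varepsilon^2\le\varepsilon b^{-3}$. By (3), its error is at most $\varepsilon/b$, except with probability $2e^{-cb^2}$. There are polynomially many splits and tests, so all succeed with probability $1-o(1)$.

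Reject if some statistic exceeds $c_1\varepsilon$ in absolute value, where $c_1=c_1(d,\delta)$ is small. Suppose that none does. Then (18) and $\gamma_j^2\|f\|_\infty\lesssim\varepsilon b^{-3}$ give $\sup_J|F_f|\le3c_1\varepsilon$ for every tested $f$. By (20) and induction on $j$, the vertices at depth $j$ satisfy
$$\sup_J|F_{v_w}|\le3(j+1)c_1\varepsilon.$$
The leaf tests extend this to all $w$ with $\|w\|_1=1$, with the bound $3(D+2)c_1\varepsilon+O(\varepsilon^2)$. By (19), the original supIPM is then below $\varepsilon$.

Conversely, every tested $f$ has $\|F_f\|_\infty\le4\,\mathrm{supIPM}$. The algorithm therefore accepts when the original supIPM is at most $c_1\varepsilon/8$.

*Step 5: memory.* Order the nodes at each depth lexicographically, and divide them into consecutive batches of $M$. At most one batch per depth is incomplete, and the children of a batch form at most $B$ batches. Process the batches depth first, discarding each once its descendants are finished.

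A node is described by its root and by the kept points and child numbers along its ancestry. This takes $\preceq1$ bits, so the stack takes $\preceq M$ bits.

For a batch at depth $j<D$, split all its nodes in one round. Then treat its (node, window) pairs $M$ at a time. Each pair needs $O(B)$ counters, and $O(\log(1/\varepsilon))$ bits per counter make the rounding error $o(\varepsilon)$.

A batch of leaves is treated in a single round. Put $h'=\min\{h,D\}$. The batch consists of all leaves below at most $M/B^{h'}$ nodes $(J,Q^*)$ of depth $D-h'$. For each such node, store the pairs with $S\in J$ and $\{\mathbf Z,\mathbf Z'\}\cap\mathrm{Cr}(Q^*)\ne\emptyset$, recording only the window of $S$. These pairs determine all its leaf statistics, because $\mathrm{Cr}(Q)\subseteq\mathrm{Cr}(Q^*)$. By (22) and (17), their expected number is
$$\lesssim t_D\gamma_Db^{h'-D}\lesssim b^{5+h'-4D}\varepsilon^{-2}\le b^{5+dh'}\le b^5B^{h'}.$$
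By a Chernoff bound, the actual number is $\lesssim b^5B^{h'}$ except with probability $e^{-cL}$. The algorithm aborts if any storage bound fails, which has total probability $o(1)$. Its memory is therefore $\preceq M\preceq m$.

*Step 6: examples.* Depth $j$ has $2^{d+1}B^j/\gamma_j$ (node, window) pairs. It takes $\lesssim1+B^j/(\gamma_jM)$ rounds, each of at most $2t_j$ examples. Since $\gamma_j^{-2}\preceq b^{-j}/\varepsilon$, the total is
$$\preceq\sum_{j=0}^D\Big(\varepsilon^{-5/2}+\frac{\varepsilon^{-3}b^{(d-4)j}}m\Big)\preceq\varepsilon^{-5/2}+\frac{\varepsilon^{-3}N_*^{(d-4)_+}}m.$$
Choosing $\delta$ small in terms of $d$ and $\kappa$ proves (ii). □

### A.5 Proof of Corollary 2

For $d\le4$, we have $n_d(\varepsilon,m)\lesssim\varepsilon^{-5/2}$ exactly when $m\gtrsim\varepsilon^{-1/2}$. For $d\ge5$, the condition is $m\gtrsim(\varepsilon^{-5/2})^{e}$, where
$$e=\max\left\{\frac{5d-13}{5(d+3)},\ \frac{4d(d-3)}{5(d^2-d+4)}\right\}.$$
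The first entry minus the second has the sign of $(d-1)(d-4)(d-13)$, so $e=e_d$. Also,
$$n_d(\varepsilon,1)\asymp\varepsilon^{-\max\{6,\,d+2\}/2}.$$
Both lower bounds now follow from Theorem 1(i). Both upper bounds follow from Theorem 1(ii), with $\kappa$ tending to zero sufficiently slowly. □

### A.6 Proof of Theorem 3

Use (14) with $N=\lfloor\varepsilon^{-2/(d+3)}\rfloor$. Then $a$ is polynomially small in $\varepsilon$, and $a^2\Delta\lesssim1$. We may assume $n\le\varepsilon^{-5}$, and we take $L=\lceil C\log(1/\varepsilon)\rceil$. Fix the seed.

As in the reduction of Dagan & Shamir (2018), divide the data into consecutive blocks of length $\lceil L^{-4}/\chi^2\rceil$, the last possibly shorter. An auditor needs $n\chi^2\gtrsim1$, so there are $\lesssim L^4n\chi^2$ blocks.

On a block $I$, run the likelihood product $\prod_t(1+a\varphi_i(\zeta_t)\xi_t)$ and freeze it when it first leaves $[3/4,5/4]$. Its final value $1+M_I(i)\in[1/2,3/2]$ is a probability density, and $M_I$ has the form required in Lemma 5. By (3), freezing has probability at most $2e^{-7L}$. The product $\tilde{\mathbb P}_i$ of these block laws is therefore within $o(1)$ of $\mathbb P_i^n$ in total variation.

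Let $\Pi$ list the states at all block boundaries in all passes, and let $W_I$ list the $2q$ states at the two ends of $I$. Each event $\{\Pi=\pi\}$ is a product of events on the blocks, and the factor for $I$ is determined by the value of $W_I$. Hence the likelihood ratio of $\Pi$ under $\tilde{\mathbb P}_i$ is
$$\prod_I(1+g_I(i)),\qquad g_I(i):=\mathbb E[M_I(i)\mid W_I].$$
Since $\mathbb Eg_I(i)=0$ and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$\mathrm{KL}\big(\mathbb P_0^\Pi\,\big\|\,\tilde{\mathbb P}_i^\Pi\big)\le\sum_I\mathbb E\,g_I(i)^2.$$

For each $r\le\Lambda$, apply the last assertion of Lemma 5 with $2qm$ bits and with $k$ the largest power of two not exceeding $\max\{1,r/\Delta\}$. Since $a^2/k\le2a^2\Delta/r$, it gives $y\lesssim L^3\sqrt{qm/r}$. The $r$-th largest value of $|g_I(i)|$ is at most $\bar g_r\le1/2$, so
$$\sum_i\mathbb E\,g_I(i)^2\le\sum_{r\le\Lambda}\mathbb E\,\bar g_r^2\lesssim L^7qm.$$
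The average of the divergences over $i$ is thus $\lesssim L^{11}qmn\chi^2/\Lambda$, for every seed. By Pinsker's inequality, an auditor needs this quantity to be $\gtrsim1$. Finally, (15) gives
$$qmn\gtrsim\varepsilon^{-3}N^{d-4}/L^{11}\asymp\varepsilon^{-\frac{5d+1}{d+3}}/L^{11}.\qquad\square$$
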